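\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{result}{Result}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SAW}{\textnormal{\textsc{Saw}}}

\title{Counting Discarded Arms: Simple Proofs for\\ Sliding-window Streaming Multi-armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In sliding-window streaming multi-armed bandits (MABs), $n$ arms arrive in one pass, each expires after $W$ steps, and few of them can be stored. Braverman, Wang, Wang, and Zhou proved that exact exploration needs $\Omega(W)$ stored arms, while $\eps$-exploration needs only $O(1/\eps)$. They also proved that $(W-1)/2$ stored arms force expected regret $T/(64W^2)$ over $T$ pulls, while $W$ stored arms allow regret sublinear in $T$. We give short proofs of all these statements. Both lower bounds follow from one pigeonhole count on one fixed stream, with no minimax principle, random instance, or tail bound. The count also gives more: the regret is at least $T/(64W)$ in every execution, even if the algorithm is told all the means.
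\end{abstract}

\section{Introduction}
\label{sec:intro}

A streaming bandit algorithm sees the arms one at a time and loses every arm that it does not store~\cite{AW20}. Braverman, Wang, Wang, and Zhou~\cite{BWWZ26} combined this model with sliding windows~\cite{DGIM02}, so that the algorithm competes with the best of the last $W$ arms. They showed that expiration makes memory essential, both for finding the best arm and for achieving low regret.

Their two lower bounds have separate proofs. The exploration bound uses arms with decreasing means. The regret bound uses a randomized construction, whose purpose is to stop the algorithm from guessing which arms it will need later. This suggests a question:
\begin{quote}
Does the hardness of sliding-window MABs depend on hiding anything from the algorithm?
\end{quote}

\subsection{Our contributions}

We show that it does not, and that the proofs become much shorter as a result. The two headline results of~\cite{BWWZ26} consist of its Theorems~1--3. We prove all three, under the same numbers.

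\paragraph{Pure exploration.} The first result separates exact from approximate exploration.

\begin{result}[Informal statement of Theorems~\ref{thm:exact} and~\ref{thm:eps}]
Finding the best arm in the window with probability $p$ requires $p(W-1)$ stored arms. Finding an $\eps$-best arm with probability $1-\delta$ is possible with $O(1/\eps)$ stored arms and $O(\frac{n}{\eps^2}\log\frac{W}{\delta})$ pulls.
\end{result}

\paragraph{Regret minimization.} The second result is where the proof changes most. Its lower bound also improves by a factor of $W$; see Table~\ref{tab:summary}.

\begin{result}[Informal statement of Theorem~\ref{thm:regret}]
With evenly spread pulls, there is a fixed stream on which $(W-1)/2$ stored arms force regret $T/(64W)$. With $W$ stored arms and any budgets $T_t$, expected regret $O(\sum_t\sqrt{WT_t})$ is achievable.
\end{result}

\begin{table}[h]
\centering
\begin{tabular}{@{}lll@{}}
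\toprule
Lower bound & \cite{BWWZ26} & This paper\\
\midrule
Space for exact exploration & $\Omega(W)$ for $p\ge\frac12+\Omega(1)$ & $p(W-1)$ for every $p$\\
Regret with $\frac{W-1}{2}$ arms & $T/(64W^2)$ in expectation & $T/(64W)$ in every execution\\
Range of the regret bound & $T\ge n\ge16W$ & $T\ge n\ge3W$\\
\bottomrule
\end{tabular}
\caption{The lower bounds compared. The upper bounds have the same order as in~\cite{BWWZ26}.}
\label{tab:summary}
\end{table}

\paragraph{Our techniques.}
The regret proof in~\cite{BWWZ26} starts from Yao's principle. Each block of its stream has $W$ decreasing arms, followed by $W$ equal arms at a random height. The height singles out one of the decreasing arms, which has been discarded with probability at least $1/2$. The proof charges one epoch for that arm, compares the number of charged blocks with a binomial variable, and applies Chebyshev's inequality.

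We let the means keep decreasing through the whole block. Then \emph{every} arm in the first half is the best arm just before it expires. It no longer matters which arms were discarded, only how many. This removes all the probabilistic steps above, and it charges about $W/2$ epochs per block instead of one. The same count proves the exploration bound for every success probability, so the minimax and boosting steps in that proof disappear too.

The decreasing stream is not new. It is the instance used for exact exploration in~\cite{BWWZ26}, and sorted streams already give the lower bound for sliding-window minima and maxima in~\cite{DGIM02}. Our contribution is to observe that one count, valid in each execution, settles both exploration and regret.

The algorithms are those of~\cite{BWWZ26}, and our changes to their analysis are modest. For weak $\eps$-exploration, an invariant and one chain of inequalities replace three events about neighboring buckets. This is close to how~\cite{BWWZ26} treats the strong variant. The regret upper bound calls a classical bandit algorithm, which~\cite{BWWZ26} uses as a black box. We include its short analysis in Appendix~\ref{app:prelim}, so Hoeffding's inequality is the only result we quote without proof.

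\paragraph{Additional related work.}
Becchetti and Koutsoupias~\cite{BK09} study storing $k$ items of a windowed stream so as to maximize the sum, over time, of the largest stored value. This resembles our regret problem with noiseless rewards. They measure the competitive ratio against an offline algorithm, whereas we measure additive loss against the best item in the window.

\section{Problem Definition and Preliminaries}
\label{sec:prelim}

We use the model of~\cite{BWWZ26} and identify each arm with its arrival time. We assume $W\ge2$, since for $W=1$ there is only one valid arm and the regret is zero.

\begin{definition}[Sliding-window streaming MABs]
Arm $t\in[n]$ arrives at step $t$. Its pulls give independent rewards in $[0,1]$ with mean $\mu_t$. The \emph{window} at step $t$ consists of the arms $i\ge1$ with $t-W<i\le t$. These arms are \emph{valid}, and $\mu^*_t$ is their largest mean. The algorithm may pull or output only an \emph{accessible} arm, meaning the arriving arm or a valid stored arm. Expired arms are deleted, and a discarded arm never returns. Let $M_t$ be the set of arms stored at the end of step $t$. A \emph{memory of $m$ arms} means that at most $m$ arms are ever stored at once; in particular, $|M_t|\le m$.
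\end{definition}

\begin{problem}[Exploration]
The algorithm outputs an arm at each step $t$. The output is \emph{$\eps$-best} if its mean is at least $\mu^*_t-\eps$. \emph{Weak} $\eps$-exploration with probability $p$ requires that, for each fixed $t$, the output is $\eps$-best with probability at least $p$. \emph{Strong} $\eps$-exploration requires that, with probability at least $p$, all outputs are $\eps$-best. \emph{Exact} exploration is the case $\eps=0$.
\end{problem}

\begin{definition}[Epoch-wise regret]
The $N=n-W+1$ steps $t=W,\dots,n$ are the \emph{epochs}.\footnote{The indexing in~\cite{BWWZ26} can also be read as placing the epochs at steps $1,\dots,N$. Our regret lower bound charges only steps between $W$ and $N$, so Theorem~\ref{thm:regret} holds under either reading.} In epoch $t$ the algorithm makes exactly $T_t$ pulls, where the budgets $T_t$ are fixed in advance and sum to $T$. Pulling arm $i$ in epoch $t$ costs $\mu^*_t-\mu_i$, and the regret $R_T$ is the total cost. The budgets are \emph{even} if every $T_t\ge\lfloor T/N\rfloor$.
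\end{definition}

\section{A Lower Bound for Exact Exploration}
\label{sec:exact}

The hard stream $\SAW$ repeats a decreasing \emph{block} of $2W$ arms, and is cut off after $n$ arms:
\[
\mu_{a+r}=1-\frac{r}{2W}\qquad\text{for } a=0,2W,4W,\dots\ \text{ and }\ r=1,\dots,2W.
\]
Any reward distributions with these means will do. Call step $t$ \emph{missed} if every arm accessible during that step has mean at most $\mu^*_t-\frac1{2W}$.

\begin{lemma}
\label{lem:count}
Let $a+1,\dots,a+2W$ be a block of $\SAW$. In every execution of an algorithm with a memory of $m$ arms, all but at most $m$ of the $W-1$ steps $t$ with $a+W<t<a+2W$ are missed.
\end{lemma}

\begin{proof}
The window at such a step lies inside the block. So its oldest arm, $t-W+1$, beats every other valid arm by at least $\frac1{2W}$. That arm arrived by step $a+W$, so step $t$ is missed unless $t-W+1\in M_{a+W}$. At most $m$ values of $t$ satisfy this condition.
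\end{proof}

\begin{theorem}
\label{thm:exact}
Let $n\ge2W$. An algorithm that solves weak or strong exact exploration with probability $p$ needs a memory of at least $p(W-1)$ arms, however many pulls it makes.
\end{theorem}

\begin{proof}
Run the algorithm, with memory $m$, on $\SAW$, and count its correct outputs at the steps $W<t<2W$. The count has expectation at least $p(W-1)$. By Lemma~\ref{lem:count}, it never exceeds $m$.
\end{proof}

\section{A Sliding-Window Algorithm for \texorpdfstring{$\eps$}{eps}-Exploration}
\label{sec:eps}

The lower bound needs many distinct means in one window. The bucket algorithm of~\cite{BWWZ26} avoids this obstacle by rounding to a few values and keeping the latest arm with each value.

\begin{theorem}
\label{thm:eps}
For $\eps,\delta\in(0,1)$, weak $\eps$-exploration can be solved with probability $1-\delta$ using a memory of $\lfloor3/\eps\rfloor+1$ arms and $s=\lceil\frac{9}{2\eps^2}\ln\frac{2W}{\delta}\rceil$ pulls per arm. The total number of pulls is $O(\frac n{\eps^2}\log\frac W\delta)$.
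\end{theorem}

\begin{center}
\fbox{\parbox{0.92\textwidth}{\textbf{Algorithm.} When arm $t$ arrives, pull it $s$ times to get an empirical mean $\widehat\mu_t$, and give it the \emph{score} $\lfloor3\widehat\mu_t/\eps\rfloor$. Discard the stored arm with the same score, if there is one, and store arm $t$. Output the stored arm with the highest score.}}
\end{center}

\begin{proof}
At most one arm is stored per score, which gives the memory bound. Fix a step $t$. For each score present in the window, the latest arm with that score has neither expired nor been replaced. Hence the output $j$ is a valid arm with the highest score in the window, and so $\widehat\mu_j\ge\widehat\mu_i-\eps/3$ for every valid $i$.

By Hoeffding's inequality (Proposition~\ref{prop:hoeffding}), all valid arms satisfy $|\widehat\mu_i-\mu_i|\le\eps/3$, except with probability at most $2We^{-2s\eps^2/9}\le\delta$. When they do, every valid $i$ has
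\[
\mu_j\ \ge\ \widehat\mu_j-\eps/3\ \ge\ \widehat\mu_i-2\eps/3\ \ge\ \mu_i-\eps.\qedhere
\]
\end{proof}

The algorithm does not need to know $n$. If $W$ is replaced by $n$ in the definition of $s$, the union bound covers all arms, and the same proof gives strong $\eps$-exploration.

\section{Regret Minimization}
\label{sec:regret}

Every pull in a missed step costs at least $\frac1{2W}$, so it remains only to add up Lemma~\ref{lem:count} over the blocks.

\begin{theorem}
\label{thm:regret}
Let $T\ge n\ge3W$ and let the budgets be even. On $\SAW$, every execution of every algorithm with a memory of $m\le\frac{W-1}2$ arms has
\[
R_T\ \ge\ \frac{T}{64W}.
\]
Conversely, there is an algorithm with a memory of $W$ arms that achieves $\E[R_T]\le\sum_t\sqrt{8WT_t}$ for all streams and all budgets.
\end{theorem}

\begin{proof}
We use $\lfloor x\rfloor\ge x/2$ for $x\ge1$. The first $N$ steps contain $\lfloor\frac N{2W}\rfloor\ge\frac N{4W}$ complete blocks. By Lemma~\ref{lem:count}, each contains at least $W-1-m\ge\frac W4$ missed epochs. Each of these epochs has at least $\lfloor\frac TN\rfloor\ge\frac T{2N}$ pulls. Therefore
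\[
R_T\ \ge\ \frac N{4W}\cdot\frac W4\cdot\frac T{2N}\cdot\frac1{2W}\ =\ \frac T{64W}.
\]
For the upper bound we follow~\cite{BWWZ26}: store the whole window, and in each epoch $t$ run the algorithm of Proposition~\ref{prop:inf} afresh on the valid arms, with $S=T_t$.
\end{proof}

\begin{remark}
Theorem~3 of~\cite{BWWZ26} asserts its lower bound only for \emph{some} budgets, although its proof uses even ones. With a free choice of budgets there is an even quicker argument. Put all $T$ pulls at step $W$, give one uniformly random arm in $[W-1]$ mean $1$, and give all other arms mean $0$. The set $M_{W-1}$ is chosen before any pull, so it contains the good arm with probability at most $\frac m{W-1}\le\frac12$. Thus $\E[R_T]\ge T/2$. That argument works by denying the algorithm any samples. Theorem~\ref{thm:regret} holds even for an algorithm that knows all the means in advance.
\end{remark}

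\section{Conclusion and Future Work}

Both memory lower bounds have the same cause. Halfway through a decreasing block, $W-1$ past arms are each still due to become the best arm, and only $m$ of them can be stored. We have not treated two supplementary topics in~\cite{BWWZ26}: the sample lower bound for strong $\eps$-exploration, and the variant with an everlasting best arm. Those lower bounds depend on the means being unknown. A natural next step is to combine that statistical cost with Lemma~\ref{lem:count} and determine the optimal regret for all $m$, $W$, $n$, and $T$.

\appendix
\section{Technical Preliminaries}
\label{app:prelim}

The upper bounds use the same two classical facts as~\cite{BWWZ26}. The lower bounds use neither.

\begin{proposition}[\cite{Hoe63}]
\label{prop:hoeffding}
If $\widehat\mu$ is the average of $s$ independent $[0,1]$-valued variables with mean $\mu$, then $\Pr[|\widehat\mu-\mu|\ge\theta]\le2e^{-2s\theta^2}$ for every $\theta>0$.
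\end{proposition}

The second fact is the guarantee of the INF algorithm~\cite{AB09}, in the regularized form of~\cite{ABL11}. The proof is a version of the standard potential argument (see, e.g.,~\cite{ALT15}) and is included only for completeness.

\begin{proposition}
\label{prop:inf}
Given $K$ stored arms with rewards in $[0,1]$, there is an algorithm whose expected regret over $S$ pulls is at most $\sqrt{8KS}$.
\end{proposition}

\begin{proof}
Assume $S\ge1$ and let $\eta=\sqrt{2/S}$. For $L\in\mathbb R^K$ and probability vectors $q$ on $[K]$, define
\[
f_L(q)=\langle q,L\rangle-\frac2\eta\sum_i\sqrt{q_i},\qquad F(L)=\min_q f_L(q).
\]
The algorithm starts with $L=0$. For each pull, it draws an arm $I$ from the minimizer $p$ of $f_L$, observes the loss $\ell=1-\text{reward}$, and adds $\ell/p_I$ to $L_I$. Call the updated vector $L'$.

The square root has infinite slope at $0$, so every $p_i$ is positive. Optimality then gives $L_i=c+1/(\eta\sqrt{p_i})$ for a constant $c$. Substituting this, and writing $d_i=\sqrt{q_i}-\sqrt{p_i}$, we get
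\[
f_L(q)=F(L)+\sum_i\frac{d_i^2}{\eta\sqrt{p_i}}.
\]
Since $q_I/p_I\ge1+2d_I/\sqrt{p_I}$, every $q$ satisfies
\[
f_{L'}(q)=f_L(q)+\frac{\ell q_I}{p_I}\ \ge\ F(L)+\ell+\frac{d_I^2/\eta+2\ell d_I}{\sqrt{p_I}}\ \ge\ F(L)+\ell-\frac{\eta\ell^2}{\sqrt{p_I}}.
\]
Thus $\ell\le F(L')-F(L)+\eta/\sqrt{p_I}$. Given the past, $1/\sqrt{p_I}$ has expectation $\sum_i\sqrt{p_i}\le\sqrt K$.

Now sum over the $S$ pulls. Initially $F(0)=-2\sqrt K/\eta$. If $i^*$ is a best arm, the final vector $L$ satisfies $\E[F(L)]\le\E[L_{i^*}]=S(1-\mu_{i^*})$. So the expected regret is
\[
\E\Big[\sum\ell\Big]-S(1-\mu_{i^*})\ \le\ \frac{2\sqrt K}{\eta}+\eta S\sqrt K\ =\ \sqrt{8KS}.\qedhere
\]
\end{proof}

\end{document}
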